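# Age-Optimal UAV Scheduling with Battery Recharging Is Undecidable over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery-limited UAV repeatedly collects data from sensor nodes (SNs), delivers them to a base station, and recharges there for any length of time it chooses. We prove that exact minimization of the long-run weighted average age of information (AoI) in this system is undecidable: no algorithm can tell whether a given periodic schedule is optimal. The result needs only one UAV, Euclidean flight times, SN-specific hovering times, linear recharging and linear AoI costs. It holds for one fixed, large deployment in the plane, with only the SN weights varying. For a finite horizon written in binary, the same construction gives NP-hardness on a fixed deployment. In contrast, for every fixed deployment with all SNs reachable and away from the base station, a labeling algorithm approximates the long-run optimum in time polynomial in the input size and the inverse accuracy.

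## I. Introduction

### A. Motivations

AoI measures the time since the newest delivered sample was generated [2], and it is a common objective for UAV data collection [3], [4]. Ahani, Yuan and Zhao [1] introduced age-optimal UAV scheduling (AUS), in which the UAV makes many trips from a base station (BS). It chooses which SNs to visit on each trip and how long to recharge in between. They proved NP-hardness using step costs, identified an optimal visiting rule for a symmetric case, and proposed a heuristic based on time slicing and graph labeling.

Related routing problems are also hard. Minimizing average AoI on a graph is NP-hard [4]. Keeping all revisit times below given deadlines forever is PSPACE-complete, as shown by Ho and Ouaknine [5]. In these reductions, and in that of [1], the number of nodes grows with the input. They leave open whether a *given* deployment can be solved exactly, for instance by slicing time finely enough or by searching through long enough cycles. Exact optimal cyclic schedules are indeed known for some two-source systems [6].

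Undecidability is known for more programmable models, such as timed automata with energy constraints [7] or nonlinear prices [8], and switched linear systems [9]. There, an instance supplies a control graph with clock tests, or a list of matrices. An AUS instance supplies neither. Any route can follow any other, the ages are never tested, and the only constraint is one battery. We show that this is already enough to rule out every exact algorithm.

### B. Contributions

All results concern linear AoI costs and linear partial recharging in the Euclidean plane. Hovering times and weights are SN-specific and may be zero.

- We construct a fixed deployment for which it is undecidable, given the weights, whether the optimal long-run AoI is below a given number, or whether a given periodic schedule is optimal (Theorem 1).
- We show that finite-horizon AUS is NP-hard on a fixed deployment when the horizon is written in binary (Theorem 2).
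- For each fixed deployment with all SNs reachable and away from the BS, we show that time slicing and labeling give a fully polynomial approximation scheme (Theorem 9). Thus the obstruction concerns exact optimality.

The reduction uses three known ideas. Words are encoded by rational rotations, as in Blondel, Jeandel, Koiran and Portier [10]. The word problem of a group is turned into an orbit problem, following Mihailova [11]. Irregular schedules are excluded by charging a fixed amount to each defect, in the manner of Peierls [12]. The new step is to realize a prescribed switched quadratic cost *exactly* through routes, recharging times and linear ages.

## II. System Model

We use the following special case of the model in [1]. The BS has index $0$ and position $z_0=0$. SN $s$ has a position $z_s\in\mathbb Q^2$ and a rational hovering time $h_s\ge0$, and we put $h_0=0$. Going from $i$ to $j$ and collecting at $j$ takes time and energy
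$$t_{ij}=b_{ij}=|z_i-z_j|+h_j .$$
The battery has rational capacity $B$. The positions, the hovering times and $B$ form the *deployment*.

A *trip* leaves the BS, collects a nonempty sequence of distinct SNs, and lands at the BS. The UAV may pass over an SN without collecting it, and it waits only at the BS. A wait may have any real length $x\ge0$ and adds energy $g(x)=x/2$, up to the capacity. This is the ratio of flying time to recharging time used in the simulations of [1]. The battery starts full and must never be negative. A schedule is *periodic* if it repeats a finite list of trips and waits.

A sample is timestamped at the end of hovering and delivered at landing. The time between these two events is its *delay*. Let $a(s,t)$ be the AoI of SN $s$ at the BS, with $a(s,0)=0$. For rational weights $w_s\ge0$, put $F(t)=\sum_s w_sa(s,t)$. The *cost* of a schedule is
$$\limsup_{T\to\infty}\frac1T\int_0^TF(t)\,dt ,$$
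and $\mathrm{OPT}$ is its infimum. Let $\mathrm{OPT}_T$ be the infimum of the average of $F$ over $[0,T]$.

*Remark.* Suppose two consecutive deliveries of $s$ are $\gamma$ apart and the first has delay $\delta$. Between them, $s$ contributes
$$w_s\left(\gamma^2/2+\delta\gamma\right).\tag{1}$$

## III. Complexity Analysis

**Theorem 1.** *There is a deployment for which the following problem is undecidable: given the weights and a rational $\theta$, is $\mathrm{OPT}<\theta$? This remains true when the input includes a periodic schedule of cost exactly $\theta$.*

**Theorem 2.** *There is a deployment for which the following problem is NP-hard: given the weights, a rational $\theta$ and an integer $T$ in binary, is $\mathrm{OPT}_T<\theta$?*

Both follow from one reduction. Let $\Gamma$ be a finitely presented group. A word $y$ in its generators is *$n$-trivial* if $|y|\le n$ and, in the free group, $y$ is a product of at most $n$ conjugates of relators or their inverses, with conjugating words of length at most $n$. Thus $y=1$ in $\Gamma$ if and only if $y$ is $n$-trivial for some $n$.

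**Theorem 3.** *For every finitely presented group $\Gamma$ there are a deployment and a polynomial-time algorithm with the following property. Given a word $y$, the algorithm outputs weights, with sum in $[1,2]$, and a periodic schedule of rational cost $\theta$ such that:*

1. *if $y\ne1$ in $\Gamma$, then $\mathrm{OPT}=\theta$;*
2. *if $y$ is $n$-trivial, then $\mathrm{OPT}\le\theta-2^{-O(n^2)}$.*

The idea is as follows. If no charging time is wasted, a trip that uses the whole battery has a forced landing time, whereas a shorter trip can be moved slightly. By (1), an SN collected on two movable trips couples their landing times quadratically. The coupling disappears if a trip in between also collects that SN. A choice between two equally long routes can therefore switch a whole matrix of couplings.

Section III-A encodes the word problem in such a system of couplings. Section III-B builds the deployment. Sections III-C and III-D show that the deployment realizes this system and that no other schedule does better.

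### A. A Switched Quadratic Chain

**Definition.** A *configuration* consists of vectors $v_n\in\mathbb R^{22}$ and bits $\alpha_n\in\{0,1\}$, for $n\in\mathbb Z$. A *chain of period $M$* assigns to link $n$ the value
$$E_n=v_n^\top Dv_n-v_n^\top Cv_{n-1}+l^\top v_{n-1}+l'^\top v_n+\kappa .$$
All coefficients are rational. The matrix $D$ is fixed and diagonal. The coefficients $C,l,l',\kappa$ depend only on $n\bmod M$ and $\alpha_n$. The entries of $C$ are nonnegative, and $l,l',\kappa$ vanish when $\alpha_n=0$. The chain is *$\xi$-small* if all entries of $D-I,C,l,l',\kappa$ have absolute value at most $\xi$.

**Lemma 4.** *There is an integer $M\ge9$ with $M\equiv1\pmod 8$, depending only on $\Gamma$, such that the following holds for every fixed $\xi>0$. From $y$ one can compute in polynomial time a $\xi$-small chain of period $M$ such that:*

1. *if $y\ne1$, every periodic configuration has nonnegative mean value;*
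2. *if $y$ is $n_0$-trivial, some periodic configuration with all $|v_n|\le\xi$ has mean value at most $-2^{-O(n_0^2)}$.*

*Proof.* **An orbit problem.** Two rotations by $\arccos(3/5)$ about perpendicular coordinate axes generate a free group [13], [10]. It has free subgroups of every finite rank. Hence the free group on the generators of $\Gamma$ has a faithful representation by rational $3\times3$ rotations. Let $Y$ represent $y$, and let $X_0$ be the identity matrix.

Identify the $3\times3$ matrices with $\mathbb R^9$. Consider the maps $X\mapsto GXG^{-1}$ for the generators $G$, the maps $X\mapsto RX$ for the relators $R$, and all their inverses. They are rational orthogonal maps of $\mathbb R^9$. List them as $O_1,\dots,O_{M-1}$, padding with identities to obtain a suitable $M$, and put $O_0=I$.

These maps preserve the normal closure of the relators, and their products include left multiplication by any conjugate of a relator or its inverse. So $y=1$ if and only if $Y=OX_0$ for some product $O$. If $y$ is $n_0$-trivial, $O(n_0^2)$ factors suffice.

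Let $N$ be a common denominator of the $O_i$, and $N_y=2^{O(|y|)}$ one of $Y$. If $O$ has $\ell$ factors, then
$$3-\langle Y,OX_0\rangle=\tfrac12|Y-OX_0|^2$$
is a nonnegative integer multiple of $1/(N^\ell N_y)$.

**A chain with signed couplings.** Take a small rational $\lambda>0$ and put
$$\Lambda=\lambda I_{10}\oplus(\lambda/N),\qquad A_n=\Lambda\,\big(O_{n\bmod M}^{\alpha_n}\oplus I_2\big).$$
Call link $n$ *marked* if $M\mid n$ and $\alpha_n=1$. On a marked link, $A_n=\Lambda$. For $u_n\in\mathbb R^{11}$ define
$$f_n=u_n-A_nu_{n-1},\qquad f'_n=u_{n-1}-A_n^\top u_n .$$
Define $p,r\in\mathbb Q^{11}$ by $p=\lambda(X_0,1,1)$ and $(I-\Lambda^2)r=\lambda(Y,-3,1/N_y)$. Put $\widehat E_n=|f_n|^2+Z_n$, where $Z_n=0$ on unmarked links and
$$Z_n=2p^\top f_n+2r^\top f'_n+|p|^2+|r|^2-2r^\top\Lambda p$$
on marked links.

Fix bits with finitely many marked links, and minimize $\sum_n\widehat E_n$ over square-summable $u$. As $\|A_n\|=\lambda<1$, the maps $u\mapsto f$ and $u\mapsto f'$ are bijections of $\ell^2$. As $A_n^\top A_n=A_nA_n^\top=\Lambda^2$, expanding the squares gives $\|f\|=\|f'\|$. Hence $f'=Uf$ for an orthogonal operator $U$. Explicitly,
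$$(Uf)_n=(I-\Lambda^2)\sum_{n'<n}A_{n-1}\cdots A_{n'+1}f_{n'}-A_n^\top f_n .$$

Let $\mathbf p$ and $\mathbf r$ be the sequences equal to $p$ and $r$ on marked links and to zero elsewhere. The minimum is attained at $f=-(\mathbf p+U^\top\mathbf r)$. Expanding $-\|\mathbf p+U^\top\mathbf r\|^2$, the terms involving a single link cancel the constants in $Z_n$. What remains is
$$\min_u\sum_n\widehat E_n=2\sum_{\substack{n'<n\\ \text{both marked}}}\lambda^{\ell+2}\left(3-\langle Y,OX_0\rangle-\frac1{N^\ell N_y}\right).\tag{2}$$
Here $\ell=n-n'-1$, and $O$ is the product of the $\ell$ maps selected between $n'$ and $n$.

If $y\ne1$, every term of (2) is nonnegative. A periodic configuration with negative mean, cut off after many periods, would have a negative total. So none exists.

If $y$ is $n_0$-trivial, mark just two links, at distance $O(n_0^2)$. Between them, select one factor in each stretch of $M$ links so that $OX_0=Y$. Then (2) is at most $-2^{-O(n_0^2)}$. The minimizer has norm $O(\lambda)$ and decays geometrically outside the two marks. Cut it off $O(n_0^2)$ links beyond them, so that half of the negative total remains, and repeat it with a period divisible by $M$.

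**Removing the signs.** Write $v_n=(v_n^+,v_n^-)$, $u_n=v_n^+-v_n^-$ and $\bar u_n=v_n^++v_n^-$. With $\mathbf 1$ the $11\times11$ all-ones matrix, define
$$2E_n=u_n^\top(I+\Lambda^2)u_n-2u_n^\top A_nu_{n-1}+Z_n+\bar u_n^\top(I+\Lambda^2)\bar u_n-2\lambda\,\bar u_n^\top\mathbf 1\,\bar u_{n-1}.$$
The blocks of $C$ are $\lambda\mathbf 1\pm A_n$, which are nonnegative. Over a period, the first three terms sum to $\sum\widehat E_n$. The last two have a nonnegative sum if $22\lambda\le1$, and they vanish for $\bar u=0$. All entries of $D-I,C,l,l',\kappa$ are $O(\lambda)$, uniformly in $y$. Taking $\lambda$ small proves the lemma. ∎

### B. The Deployment

Put
$$q=91M,\qquad m=(q-1)/2,\qquad L=364 .$$
Then $q\equiv3\pmod8$ and $LM=4q$. We shall draw $q$ routes, called *wires*, numbered $1,\dots,q$ and read modulo $q$. In the intended schedule, trip $k$ flies wire $k$.

The trips $Ln+4i$, for $1\le i\le22$, are the *variable trips of block $n$*. Their landing times will carry $v_n$. Trip $k_n=Ln+2$ will choose the bit $\alpha_n$. Let $I_n^-$ consist of $k_n-3$ and the variable trips of block $n-1$. Let $I_n^+$ consist of $k_n+3$ and the variable trips of block $n$. For $i\in I_n^-$ and $j\in I_n^+$ we have $i<k_n<j<i+q$. Since $M$ is odd,
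$$\text{the numbers } Ln+i\quad(0\le n<M,\ -1\le i\le89)\ \text{ are distinct modulo } q.\tag{3}$$

There are four kinds of SNs.

| Kind | Purpose |
|---|---|
| One *pacer* | makes it costly to waste time |
| *Posts* | force each wire to be flown once in every $q$ trips |
| Three *ballasts* | make three trips out of four use the whole battery |
| *Probes* | fix the order of the wires and carry the chain |

The probes are of three types.

- For each $j$, *pin* $j$ lies on wires $j$ and $j+m$.
- For each variable trip $k$ of blocks $0,\dots,M-1$, one *trim* lies on wires $k,k+1$ and another on wires $k-1,k$.
- For $0\le n<M$, $i\in I_n^-$, $j\in I_n^+$ and $\alpha\in\{0,1\}$, the *coupler* $(i,j,\alpha)$ lies on wires $i$ and $j$. It also lies on wire $k_n$, unless that wire is flown with bit $\alpha$.

**The drawing.** We first place everything at distinct integer points. For each $0\le n<M$, draw a large diamond with vertices $(x\pm d,0)$ and $(x,\pm d)$. The diamonds have disjoint horizontal ranges. Wire $k_n$ crosses its diamond in the order left, top, bottom, right for bit $0$, and left, bottom, top, right for bit $1$.

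Put the corresponding couplers with $\alpha=0$ on the lower left side, and those with $\alpha=1$ on the upper left side. Put the pins and trims at height $1$, outside the ranges of the diamonds, with pin $1$ to the left of all diamonds and all other probes. Apart from the top and bottom of a diamond, keep the abscissae of all probes and diamond vertices more than $2q+2$ apart.

Wire $j\in\{1,\dots,q\}$ runs from left to right along the horizontal axis. It leaves the axis at its diamond, if it has one, and at each probe $(x,y')$ that it must pass regardless of the bit. At such a probe it follows
$$(x-j,0),\quad(x-j,y'),\quad(x+j,y'),\quad(x+j,0).$$
Each wire thus passes exactly its prescribed probes.

Put a *small post* at every corner of every wire. Each wire also has one *big post* on the axis. The big post of wire $1$ lies $q+1$ to the right of pin $1$ in abscissa. All other big posts lie to the left of all corners. The ballasts lie on the axis still further left. The pacer lies on the axis to the right of everything.

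Now multiply all ordinates by a small rational $\sigma>0$ for which $\sqrt{1+\sigma^2}$ is rational. Every wire segment then has rational length. Let $\chi_j$ be the length of wire $j$ minus its horizontal extent. It does not depend on the bit. Choose $\sigma$ so that
$$\sum_j\chi_j\le\mu:=\frac1{14q^3}.$$

**Hovering times.** Give each post and ballast $s$ a positive integer *size* $H_s$. The small posts of wire $j$ have a common size, which for $j\ge2$ exceeds the total size of the small posts of wire $j-1$. Let $H_*$ be the total size of the small posts of wire $q$, and put $c=(q+2)(H_*+1)$. Choose the big sizes so that the posts of each wire have total size $c$. Each ballast has size $2c$.

The hovering time of a post or ballast is its size, except that $\chi_j$ is subtracted for the big post of wire $j$. The pacer and the probes have hovering time zero.

**Scaling and weights.** For a small rational $\varepsilon>0$, multiply all lengths and hovering times by $\varepsilon/3$, and translate the pacer to $(1/6,0)$. Set $B=1/3+\varepsilon c$.

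Put $P_s=q$ for posts, $P_s=4$ for ballasts, and $\omega_s=H_s/P_s^2$. These SNs have weights $\varepsilon\omega_s$. The pacer has weight $1$. The probe weights, chosen later, sum to at most $\varepsilon^2$.

Write the duration of trip $k$ as $b_k=1/3+\varepsilon\beta_k/3$. Feasibility requires $\beta_k\le3c$. A *wire trip* collects at most one ballast, follows one wire while collecting its posts and all probes on the way, collects the pacer, and lands. With a ballast it has $\beta_k=3c$, so $b_k=B$, and we call it *full*. Without one it has $\beta_k=c$, and we call it *free*.

Let $t_k$ be the landing time of trip $k$ and $e_k$ the energy left at that time. If the UAV never waits with a full battery, then
$$t_k-t_{k-1}=3b_k+2(e_k-e_{k-1}),\qquad 0\le e_k\le B-b_k .\tag{4}$$
Conversely, for small $\varepsilon$, any values $e_k$ in this range give feasible waits.

### C. Regular Schedules Suffice

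**Definition.** A schedule is *regular* if it consists of wire trips, flies the $q$ wires in a fixed cyclic order, collects each ballast on every fourth trip, and never waits with a full battery.

A periodic regular schedule can be started at time zero with a full trip. Let $\theta_{\rm reg}$ be the infimum of the costs of these schedules.

**Lemma 5.** *If $\varepsilon$ is small enough, then $\mathrm{OPT}=\theta_{\rm reg}$ for all probe weights with sum at most $\varepsilon^2$.*

*Proof.* In this proof, implied constants depend only on the drawing and the sizes.

In a regular schedule, consecutive landings are $1+O(\varepsilon)$ apart. By (4), their mean distance is $\rho=1+\varepsilon\sum_s\omega_sP_s$, where sums over $s$ range over posts and ballasts. The pacer has mean age $1/6+\rho/2+O(\varepsilon^2)$. A post or ballast has mean age $1/6+P_s/2+O(\varepsilon)$, and each probe has bounded age. Hence
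$$\theta_{\rm reg}=\tfrac23+\varepsilon\sum_s\omega_s\left(P_s+\tfrac16\right)+O(\varepsilon^2).\tag{5}$$
It suffices to prove $\int_0^T(F-\theta_{\rm reg})\,dt\ge-O(1)$ for every schedule and every $T$.

**Step 1: removing waste.** Every trip lasts $1/3+O(\varepsilon)$. So the battery is not full until at least $2/3-O(\varepsilon)$ after a landing. By then the pacer has age at least $5/6-O(\varepsilon)>\theta_{\rm reg}$. Deleting a subsequent wait with a full battery removes a positive part of the integral and increases no later age. An initial wait contributes at least $-O(1)$ and can also be deleted. We may therefore assume (4).

We may also assume that a trip following a wire collects all probes on its way, since this takes no time.

**Step 2: a bound for one interval.** Put
$$J_k=\int_{t_k}^{t_{k+1}}(F-\theta_{\rm reg})\,dt .$$
The part of $[0,T]$ before trip $q+2$ lands, and the final incomplete interval, contribute at least $-O(1)$ and will be ignored. With $\psi_k=\beta_k+2e_k/\varepsilon=O(1)$, equation (4) gives
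$$\gamma:=t_{k+1}-t_k=1+\varepsilon(\beta_k+\psi_{k+1}-\psi_k).$$
Suppose trip $k$ collects the pacer with delay $1/6+\varepsilon d_k/3$, so that $0\le d_k=O(1)$. By (1), the pacer's contribution minus $2\gamma/3$ is
$$\frac{\gamma(\gamma-1)}2+\frac{\varepsilon d_k\gamma}3=\varepsilon\left(\frac{\beta_k+\psi_{k+1}-\psi_k}2+\frac{d_k}3\right)+O(\varepsilon^2).$$

For a post or ballast $s$, let $\nu_{s,k}$ be the number of trips since its latest collection, capped at $P_s$. It is zero if trip $k$ collects $s$, and it is $P_s$ if $s$ has never been collected. In this interval $s$ contributes at least $\varepsilon\omega_s(\nu_{s,k}+2/3)-O(\varepsilon^2)$. Put $\phi_s(\nu)=-(P_s-1-\nu)^2/2$ and
$$\pi_{s,k}=\nu_{s,k}-P_s+\tfrac12+\tfrac12P_s^2\,[\text{trip $k$ collects }s]+\phi_s(\nu_{s,k})-\phi_s(\nu_{s,k-1}).$$
Direct substitution gives
$$\pi_{s,k}=\begin{cases}(P_s-1-\nu_{s,k-1})^2/2&\text{if $s$ is collected},\\ 0&\text{if $s$ is not collected and }\nu_{s,k-1}<P_s,\\ 1/2&\text{if $s$ is not collected and }\nu_{s,k-1}=P_s.\end{cases}$$
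Define
$$R_k=\frac12\Big(\beta_k-\sum_{s\text{ on trip }k}H_s\Big)+\frac{d_k}3,\qquad \Phi_k=\varepsilon\Big(\sum_s\omega_s\phi_s(\nu_{s,k-1})-\frac{\psi_k}2\Big).$$
Adding the contributions and using (5), we obtain
$$J_k+\Phi_{k+1}-\Phi_k\ge\varepsilon V_k-O(\varepsilon^2),\qquad V_k:=R_k+\sum_s\omega_s\pi_{s,k}.\tag{6}$$
If trip $k$ skips the pacer, then $J_k\ge1-O(\varepsilon)$. In that case we set $V_k=1$, and the inequality in (6) still holds.

**Step 3: the posts on a trip.** Call a trip *untimely* if it skips the pacer or has some $\pi_{s,k}>0$. A trip that collects the pacer flies a distance of at least $1/3$, so $\beta_k\ge\sum H_s-\mu$. Hence $R_k\ge-\mu/2$. Also, since sizes are integers, the total size on the trip is at most $3c$.

Suppose all trips within distance $3q$ of trip $k$ are timely. In this range each post or ballast is collected exactly every $P_s$ trips. No trip holds two ballasts, so the ballasts occupy three different classes modulo $4$.

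For $k\le k'<k+q$, trips $k'$ and $k'+q$ have the same posts. As $q$ is odd, at least one of them has a ballast. So these posts have total size at most $c$. The $q$ trips $k'$ partition the posts, whose total size is $qc$. Each therefore holds posts of total size exactly $c$.

Big posts have size greater than $c/2$, so each of these trips has exactly one. A small post of wire $q$ fits only beside the big post of wire $q$, and these small posts fill the remaining room. Repeat the argument for wires $q-1,\dots,1$. It follows that trip $k$ holds exactly the posts of one wire.

**Step 4: the route of a trip.** Consider a trip with the pacer, at most one ballast, and exactly the posts of wire $j$. If it is a wire trip, then $R_k=0$. We claim that otherwise $R_k\ge c_1$ for a constant $c_1>0$ independent of $\varepsilon$.

Replace the first and last legs by their horizontal projections. This gives a lower bound on $R_k$ that does not depend on $\varepsilon$. There are finitely many routes, so it suffices to show that this bound is positive. We measure lengths in the units of the drawing.

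- If a post or ballast follows the pacer, its hovering time gives $d_k\ge1/2$, and $R_k\ge1/6-\mu/2>0$.
- If the posts and the ballast are not taken in nondecreasing order of abscissa, the extra horizontal distance is at least $2>\chi_j$.
- Otherwise, posts with a common abscissa are taken consecutively. Between any two successive abscissae, wire $j$ uses a shortest possible connection. So the extra length is at least $\chi_j$. Working backwards from the pacer, equality forces wire $j$, with either bit. As probes are off the axis, collecting a probe anywhere other than at its place on the wire strictly increases the projected length.

This proves the claim.

**Step 5: counting defects.** Call a trip a *defect* if it is untimely or is not a wire trip. Let $n_{\rm d}$ be the number of defects. All other trips have $V_k=0$.

An untimely trip has $V_k=1$ or $\sum_s\omega_s\pi_{s,k}\ge1/(2q^2)$. Each of the at most $7q$ trips within distance $3q$ of it loses at most $\mu/2$ through $R_k$, which is at most $1/(4q^2)$ in total. Apart from $O(1)$ trips at the two ends, every remaining defect has $V_k\ge c_1$, by Steps 3 and 4. Therefore
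$$\sum_kV_k\ge c_2n_{\rm d}-O(1)\tag{7}$$
for a constant $c_2>0$ independent of $\varepsilon$.

Shorten each maximal run without defects by $O(1)$ trips, discarding it if it is too short. Do this so that the remaining *core* stays more than $3q$ trips from both ends of the run, starts with a full trip, and has length divisible by $4q$. Only $O(n_{\rm d}+1)$ trips lie outside the cores.

The trip just after a core is full, as is its first trip. So $\Phi$ has the same value at both ends, and repeating the core gives a periodic regular schedule with the same landing gaps. After $q$ trips, all ages in the repeated schedule agree with those in the original. Before that, the pacer's ages agree, those of posts and ballasts differ by $O(\varepsilon)$, and those of probes differ by $O(1)$. The two integrals thus differ by $O(\varepsilon^2)$. The repeated schedule costs at least $\theta_{\rm reg}$, so each core has $\sum J_k\ge-O(\varepsilon^2)$, whatever its length.

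Apply (6) outside the cores, and use (7) and the boundedness of $\Phi$:
$$\sum_kJ_k\ge\left(c_2\varepsilon-O(\varepsilon^2)\right)n_{\rm d}-O(1).$$
For small $\varepsilon$, this is at least $-O(1)$. ∎

### D. Realizing the Chain

Number the trips of a regular schedule so that the free trips are the multiples of $4$. Full trips have $e_k=0$, and for them we put $x_k=0$. For a free trip put
$$x_k=2e_k-\varepsilon c\in[-\varepsilon c,\ \varepsilon c/3].$$
By (4), the landing gaps before and after it are $1+2\varepsilon c+x_k$ and $1+2\varepsilon c-x_k$. All other gaps equal $1+3\varepsilon c$. Thus $t_k=\bar t_k+x_k$, where $\bar t$ does not depend on the order or the bits, satisfies $\bar t_{k+4}=\bar t_k+4\rho$, and is symmetric about every free trip.

The pacer, posts and ballasts have fixed delays, except that the top and bottom posts of a diamond exchange theirs with the bit. These two posts have equal weights, so the exchange has no effect. The posts of each wire have total weight $\varepsilon c/q^2$, and the trips $k\pm1$ and $k\pm q$ are full whenever $k$ is free. By (1) and the symmetry of $\bar t$, these SNs contribute a constant rate $\theta_0$, plus $K_0x_k^2$ for each free trip, where $K_0=1+\varepsilon c/q^2$.

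Give each pin weight $\eta$, and let the trims and couplers have total weight at most $\eta^2$.

**Lemma 6.** *If $\varepsilon$ and then $\eta$ are small enough, $\theta_{\rm reg}$ is the infimum over the periodic regular schedules that fly the wires in the cyclic order $1,2,\dots,q$.*

*Proof.* For a cyclic order, let $W$ be the sum of the mean ages of the pins when $x=0$. It does not depend on the bits. With $x=0$ the cost is $\theta_0+\eta W+O(\eta^2)$. Moving $x_k$ saves at most $O(\eta|x_k|)$ on the pins and costs $K_0x_k^2$. So every schedule with this order costs at least $\theta_0+\eta W-O(\eta^2)$. It suffices to show that the stated order uniquely minimizes $W$.

Let $n_j\in\{1,\dots,q-1\}$ be the number of trips from wire $j$ to the next flight of wire $j+m$. Let $\delta_j$ and $\delta'_j$ be the delays of pin $j$ on these two wires. Both are $1/6+O(\varepsilon)$. Over $4q$ trips, each of the pin's two gaps starts once in each class modulo $4$. Its mean age is therefore
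$$G(n_j)+\frac{\delta_jn_j+\delta'_j(q-n_j)}q ,$$
where $G(n)=G(q-n)$ exactly, and $G(n)=(n^2+(q-n)^2)/(2q)+O(\varepsilon)$.

The stated order has all $n_j=m$. So for small $\varepsilon$, any minimizer has all $n_j\in\{m,m+1\}$. If $n_j\ne n_{j+m}$, their sum is $q$, and the distinct wires $j$ and $j+2m$ would occupy the same position. Since $m$ is coprime to $q$, all $n_j$ are equal. The value $m$ gives the stated order. The value $m+1$ gives its reverse and adds $\sum_j(\delta_j-\delta'_j)/q$ to $W$.

In the units of the drawing, the time from a pin to the pacer is their horizontal distance plus a remainder in $[0,H_*+1]$. The one exception is pin $1$ on wire $1$, which precedes the big post and has remainder at least $c-H_*-1$. Hence
$$\sum_j(\delta_j-\delta'_j)\ge\frac\varepsilon3\big(c-(q+1)(H_*+1)\big)>0 .\qquad∎$$

As $q$ is odd, we can now number the trips so that trip $k$ flies wire $k$ and is free exactly when $4\mid k$. Call such a periodic regular schedule *standard*.

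**Lemma 7.** *If $\eta$ is small enough, there are constants $K,\xi>0$ and $4q$-periodic rational offsets $\bar x_k=O(\eta)$ with the following property. Given a $\xi$-small chain of period $M$, one can compute in polynomial time a rational $\theta$ and weights for the trims and couplers, with sum at most $\eta^2$, such that every standard schedule has cost*
$$\theta+\frac K{L\rho}\cdot(\text{mean of }E_n)+\Psi .\tag{8}$$
*Here $\alpha_n$ is the bit of trip $k_n$, and $v_n$ lists $x_k-\bar x_k$ over the variable trips of block $n$. The term $\Psi\ge0$ depends only on the remaining shifts $x_k$ and bits. It vanishes for a feasible, rational, $4q$-periodic choice of these, which is also computed.*

*Proof.* **Separating the variables.** Split the cost of each probe at the collections that occur regardless of the bits.

For a pin, successive collections are $m\equiv1$ or $m+1\equiv2\pmod4$ trips apart. For a trim they are $1$ or $q-1\equiv2$ apart. So each resulting term involves at most one free trip and no bit.

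For a coupler $(i,j,\alpha)$ we have $i\equiv0$ or $3$, $k_n\equiv2$, and $j\equiv0$ or $1\pmod4$. Let $s$ be an integer. The stretch from $j+sq$ to $i+(s+1)q$ contains no flight of wire $k_n$, and its length is not divisible by $4$. It too involves at most one free trip and no bit.

The stretch from $i+sq$ to $j+sq$ involves its two end trips, the trip $k_n+sq$, and the bit of that trip. There are two cases.

- If $s\equiv0\pmod4$, it involves only $v_{n'-1}$, $v_{n'}$ and $\alpha_{n'}$, where $n'=n+sM/4$.
- If $s\equiv1,2,3$, the only free trip it can involve is $k_n+3+sq$, $k_n+sq$ or $k_n-3+sq$, respectively. By (3), this is not a variable trip, and different pairs $(n,s)$ give different trips.

Consequently, each free trip that is not a variable trip has a separate cost $(K_0+O(\eta))x_k^2+O(\eta)x_k+\text{const}$. This cost depends on at most one bit, which appears nowhere else. Its minimizer is rational and $O(\eta)$, hence feasible. Let $\Psi$ be the time average of the excess of these costs over their minima.

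**Choosing the weights.** For a variable trip $k$, all SNs other than trims and couplers contribute $K_1(x_k-\bar x_k)^2+\text{const}$, where $K_1=K_0+2\eta$. This defines $\bar x_k=O(\eta)$. Write $v[k]=x_k-\bar x_k$, and put $v[k]=0$ for the full trips $k_n\pm3$. Let $K=K_1+\zeta$ for a small rational $\zeta>0$.

First charge each coupler $(i,j,\alpha)$ as if trip $k_n$ collected it. This charge does not depend on $\alpha_n$ and contains no product of two different variables. If $\alpha_n=\alpha$, the coupler is missed. From $t_{k_n}$ to $t_j$, its age is then larger by the difference between the two timestamps. For weight $w$, this adds
$$w\,(a-v[i])\,(a'+v[j]),\tag{9}$$
where $a,a'\ge1$ are rational constants that do not depend on the chain. We choose the weights in four rounds.

1. When $i$ and $j$ are both variable trips, let the weight be $K$ times the corresponding entry of $C$ for link $n$ and bit $\alpha$. By (9), all mixed terms now agree with those of $KE_n$.

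2. The coupler $(i,k_n+3,\alpha)$ lowers the coefficient of $v[i]$ under bit $\alpha$, relative to the other bit. Similarly, $(k_n-3,j,\alpha)$ raises that of $v[j]$. Neither creates a mixed term. As both values of $\alpha$ are available, nonnegative weights make the difference between the two bits agree with $KE_n$ in every linear coefficient.

3. In the same way, the couplers $(k_n-3,k_n+3,\alpha)$ correct the difference between the two constant terms.

4. All weights chosen in rounds 1–3 are $O(\xi)$. The part of the cost involving the chain variables, minus $K\sum_nE_n$, no longer depends on the bits. Up to a constant, it is a sum of one term $(-\zeta+O(\xi))v[k]^2+O(\xi)v[k]$ for each variable trip. By (1), the two trims of trip $k$ add $w_\pm\big(v[k]^2+a_\pm v[k]\big)+\text{const}$, where $a_\pm=\pm(q-2)+O(\varepsilon)$. Cancelling the term means solving
$$w_++w_-=\zeta+O(\xi),\qquad a_+w_++a_-w_-=O(\xi).$$
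Since $a_-<0<a_+$, the solution is nonnegative when $\xi$ is small compared with $\zeta$.

The total weight is $O(\zeta)$, which is at most $\eta^2$ for small $\zeta$. What remains is a rational constant rate $\theta$, giving (8). The computation uses a bounded number of rational operations and comparisons. ∎

### E. Proofs of the Theorems

*Proof of Theorem 3.* Given $\Gamma$, fix $M$, the drawing, and the rationals $\varepsilon,\eta,\zeta,\xi$, in this order. Take them small enough that the probes weigh at most $\varepsilon^2$, all weights sum to at most $2$, and $|\bar x_k|+\xi\le\varepsilon c/3$. None of these choices depends on $y$.

Given $y$, apply Lemma 4 and then Lemma 7. Output the standard schedule with all $v_n=0$, all $\alpha_n=0$ and $\Psi=0$. Its cost is $\theta$.

If $y\ne1$, every standard schedule costs at least $\theta$, by (8) and Lemma 4. Lemmas 5 and 6 then give $\mathrm{OPT}=\theta$. If $y$ is $n$-trivial, the configuration from Lemma 4 gives a feasible standard schedule. With $\Psi=0$, its cost is at most $\theta-2^{-O(n^2)}$. ∎

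*Proof of Theorem 1.* By the Novikov–Boone theorem [14], there is a finitely presented group in which equality to $1$ is undecidable. Apply Theorem 3 to it. ∎

For Theorem 2 we compare finite and infinite horizons. Call a deployment *proper* if every SN is at positive distance from the BS and can be served by a trip of its own. The deployments above are proper, by the triangle inequality.

**Lemma 8.** *Fix a proper deployment. Let the weights sum to one, and let $T\ge1$. Then $\mathrm{OPT}_T\le\mathrm{OPT}+O(1/T)$. Moreover, a schedule with average cost $X=O(1)$ on $[0,T]$ extends to a periodic schedule of cost at most $X+O(T^{-1/2})$. In particular, $|\mathrm{OPT}_T-\mathrm{OPT}|=O(T^{-1/2})$.*

*Proof.* Serving the SNs in turn shows that $\mathrm{OPT}=O(1)$. Any infinite schedule contains disjoint windows of length $T$, separated by at most $B$, each starting with the UAV at the BS. A UAV with a full battery and zero ages can copy such a window at no greater cost. Hence $T\cdot\mathrm{OPT}_T\le(T+B)\,\mathrm{OPT}$.

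For the second claim, let $a_s^*$ be the supremum of the age of $s$ on $[0,T]$. The age rises to this value from at most $B$, so $\sum_sw_s(a_s^*-B)_+^2\le2XT$. By the Cauchy–Schwarz inequality, $\sum_sw_sa_s^*=O(\sqrt T)$.

After time $T$, finish the current trip, serve every SN once, and recharge fully. This takes time $O(1)$ and costs $O(\sqrt T)$. Now repeat the whole schedule. Each repetition starts with ages $O(1)$ instead of zero. This affects $s$ for time at most $a_s^*+O(1)$, and so costs another $O(\sqrt T)$. ∎

*Proof of Theorem 2.* Sapir, Birget and Rips [15, Theorem 1.3] show that every language in NP reduces in polynomial time to the word problem of a finitely presented group with polynomial Dehn function. This means that each trivial word has a van Kampen diagram of polynomial area. Such a diagram has polynomially many edges, which also bounds the lengths of the conjugating words. So every trivial word $y$ is $\mathrm{poly}(|y|)$-trivial.

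Apply Theorem 3 to the group obtained from an NP-complete language. For a suitable $\Delta=2^{-\mathrm{poly}(|y|)}$, we have $\mathrm{OPT}\le\theta-\Delta$ if $y=1$, and $\mathrm{OPT}=\theta$ otherwise. By Lemma 8, a horizon $T=O(\Delta^{-2})$ gives $|\mathrm{OPT}_T-\mathrm{OPT}|<\Delta/2$. This $T$ has polynomially many bits, and $\mathrm{OPT}_T<\theta-\Delta/2$ holds exactly when $y=1$. ∎

## IV. Algorithm Design

Theorem 1 does not prevent approximation. We use the time slicing and labeling approach of [1], but keep one label for every reachable state.

**Theorem 9.** *Fix a proper deployment. Given the weights and an integer $Q\ge1$, one can compute a periodic schedule of cost at most $(1+1/Q)\,\mathrm{OPT}$ in time polynomial in $Q$ and the bit length of the weights. The polynomial depends on the deployment.*

*Proof.* Unless all weights are zero, normalize their sum to one. Take an integer horizon $T$ and slots of length $\tau=T^{-2}$, and allow departures only at slot boundaries.

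**Time slicing.** In any schedule, lengthen each wait by less than $\tau$ so that the next departure falls on a boundary. This preserves feasibility. There are $O(T)$ trips, so the inserted time is $O(\tau T)$, and each age grows by at most this amount. All ages on $[0,T]$ are at most $T$. The integral of $F$ over $[0,T]$ therefore grows by $O(\tau T^2)=O(1)$.

**Labels.** At each slot boundary with the UAV at the BS, a label records the battery level, the timestamps and the accumulated cost. Among labels that differ only in cost, keep the cheapest. Extend a label either by waiting one slot, or by flying a feasible route and waiting until the next boundary. Count cost only up to time $T$.

The number of routes is a constant. Each timestamp is a slot boundary plus one of a constant number of offsets. The battery level is determined by the number of slots, and the number of uses of each route, since the last boundary at which it was full. So there are polynomially many labels in $T$. All quantities lie in a fixed real number field, where exact arithmetic and comparison take polynomial time.

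**Accuracy.** The best label has average cost at most $\mathrm{OPT}_T+O(1/T)$. Lemma 8 turns it into a periodic schedule of cost at most $\mathrm{OPT}+O(T^{-1/2})$. Finally, $\mathrm{OPT}$ is at least the distance from the BS to the nearest SN, which is a positive constant. So $T=O(Q^2)$ suffices. ∎

*Remark.* If a periodic schedule is not optimal, this algorithm finds a better one for all sufficiently large $Q$. On the deployment of Theorem 1, no computable function of the weights and the schedule bounds how large $Q$ must be. Otherwise one run of the algorithm would decide optimality.

## V. Conclusion

Exact long-run AoI minimization for one UAV with partial recharging is undecidable, even with linear costs, linear recharging and a fixed planar deployment. On a fixed deployment, the finite-horizon problem with a binary horizon is NP-hard, while the long-run problem has a fully polynomial approximation scheme whenever the deployment is proper. The construction uses a large number of SNs, with unequal weights and hovering times. It does not settle the cases of equal weights, zero hovering times, or only a few SNs.
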